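# EXACT WRAPPER INFERENCE FROM RANDOM PAGES: AMBIGUOUS TREE TEMPLATES OF BOUNDED HEIGHT AND INDEX

Claude

*Autonomous unpublished manuscript*

*The classical guarantees for unsupervised wrapper inference require the mark-up to reveal the role of every tag, either directly or after preprocessing. We show that a template can be recovered exactly even when its ambiguity cannot be removed. We consider union-free tree templates in which every optional or repeated part is a single element, choices are independent, and list lengths are geometric. The distribution of the pages determines such a template, up to the order of adjacent items with the same body. Suppose further that the template has size $n$ and height $h$, that its probabilities are multiples of $1/N$, and that its index is at most $k$: at each node, either at most $k$ children are optional or repeated, or competing readings of the children stay within $k$ positions of one another. Then it can be inferred from $(nN)^{(2k)^{O(h)}}$ random pages, in time of the same order. This is polynomial for fixed $k$ and $h$, although a page may have exponentially many readings. The exponent must grow with both $k$ and $h$.*

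## INTRODUCTION

Many websites produce their pages by filling a template with nested data. Unsupervised wrapper inference asks for the template, given only the pages. Crescenzi and Mecca (2004) cast this as a problem of grammatical inference. They proved that mark-up languages are not identifiable in the limit from positive data, while the subclass of *prefix* mark-up languages is identifiable in polynomial time.

Real pages often fall outside this subclass, because one tag plays several roles. Crescenzi and Merialdo (2008) therefore proposed to annotate tags before inference. Their transformation succeeds when the roles are betrayed by unique landmarks or by symbols occurring inside the elements. To find those symbols it solves instances of set partitioning, an NP-complete problem.

This leaves open what can be done when no annotation separates the roles. Two fields may generate overlapping sets of subtrees, and a page may have many readings. The language then need not even determine the schema. For example, two consecutive lists of identically formatted rows generate the same pages as one such row followed by one list.

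The two sites do, however, generate these pages with different frequencies. Crescenzi and Merialdo justify their characteristic samples by the likelihood of finding them among random pages. We make random sampling the model, and prove the following for templates whose optional and repeated parts are single elements, with independent choices and geometric list lengths.

- **Inference.** A template of bounded height and bounded *index*, with probabilities that are multiples of $1/N$, can be recovered exactly in time polynomial in its size and in $N$ (Theorem 1). Determinism, unambiguity, and distinguishing symbols are not needed.
- **Uniqueness.** For any height, index, and probabilities, the distribution of the pages determines the template (Theorem 2).
- **Limits.** The degree of the polynomial must grow with the index and with the height (Theorem 3).

The first two statements hold up to a reordering of adjacent items that has no effect on the pages.

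The main idea is to separate the roles of a subtree by the *number of siblings that follow it*. A template without disjunction orders its roles linearly, and the generating functions of this number turn out to be linearly independent for the different roles. We can therefore obtain the statistics of one role before we can recognize any of its occurrences.

The contribution is theoretical, and the exponents are large. It does not subsume the two earlier results, which assume no distribution and allow a repeated part to span several siblings.

We first define the model and the index. We then describe two techniques, cutting and tilting, and combine them into an algorithm. Lower bounds, related work, and open problems follow. The longer proofs are in Appendix A.

## BACKGROUND: TEMPLATES, CHAINS, AND RANDOM PAGES

### Templates

A page is a finite ordered tree with labels in an alphabet $\Sigma$. Every data value is replaced by a leaf with one fixed label, so the learner gets no help from the text.

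**Definition 1 (Template).** *A template has the form $a[Z_1\cdots Z_m]$, with $a\in\Sigma$ and $m\ge0$. The sequence $Z_1\cdots Z_m$ is a* chain. *Each* item *$Z_i$ has a template $X$ as its* body, *and is of one of the following kinds, where $0<p,q<1$.*

| Kind | Notation | Number of trees produced | Generating function $f_i(z)$ |
|---|---|---|---|
| plain | $X$ | $1$ | $z$ |
| optional | $X^{?p}$ | $1$ with probability $p$, otherwise $0$ | $1-p+pz$ |
| list | $X^{+q}$ | $c\ge1$ with probability $(1-q)q^{c-1}$ | $(1-q)z/(1-qz)$ |

A random page has root $a$. Each item draws its number of trees and generates them recursively from its body. All draws are independent, and the trees become the children of the root, in order.

We write $\mu_X$ for the law of the pages of $X$, and $\mu_X(\varphi)$ for the mean of a function $\varphi$. The *size* of a template is its number of nodes. Its *height* is $0$ if $m=0$, and otherwise one more than the greatest height of a body. A *run* of a chain is a possible sequence of trees, together with the item that produced each of them. The learner sees only the trees.

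We pad chains on the right with plain items whose body is a leaf with a new label $\dashv$. The learner pads the observed children accordingly. Padding does not count toward size or height.

### Normal Templates

A *block* is a maximal sequence of adjacent items with the same body. A block produces independent copies of that body, and their number does not depend on the order of its items. This order is therefore invisible.

**Definition 2 (Normal Form).** *To normalize a template, normalize its bodies and then sort each block: plain items first, then lists, then optionals, with items of the same kind ordered by probability.*

A template and its normal form have the same law.

## AMBIGUOUS TEMPLATES: THE INDEX AND ITS REACH

An item is *active* after a sequence $x$ of trees if some run begins with $x$ and has this item produce the next tree.

**Definition 3 (Index).** *The* spread *of a chain is the largest difference between the positions of two items active after the same sequence. The* index *of the chain is the smaller of its spread and its number of non-plain items. The index of a template is the largest index of its chains.*

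The wrapping delimiters condition of prefix mark-up encodings gives each optional and each list an enclosing element of its own. A template satisfying it has index at most $1$, whether or not it satisfies the point-of-choice condition. The running example of Crescenzi and Merialdo (2008) violates both conditions, and also has index $1$.

Small index permits much more. Omitting probabilities, consider the chain

$$a^?\;\;a\,b^?\;\;a\,b^?\;\cdots\;a\,b^?\;\;a^? .$$

It has spread at most $4$, however long it is. Its first child may be impossible to attribute until all the children have been counted, and even then two readings may remain. The same holds if $a$ and $b$ are replaced by two templates that use the same tags but have no page in common. Concatenating such chains with separators gives pages with exponentially many readings. Bodies whose sets of pages overlap are allowed as well.

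**Lemma 1 (Bounded Index).** *A chain of index at most $k$ has at most $k$ consecutive optionals. Each of its blocks has at most $k$ optionals and at most $k$ lists. If a template has index at most $k$, its normal form has index at most $5k$.*

Fix $n\ge|\Sigma|$, $N\ge2$, and $k\ge1$. Let $\mathcal T_h$ be the set of normal templates of size at most $n$, height at most $h$, and index at most $k$, whose probabilities are multiples of $1/N$.

Membership in $\mathcal T_h$ is decidable in polynomial time. Working bottom-up, reachability in the product of two chains tells which bodies share a page. Reachability in the product of a chain with itself then tells which items can be active together.

## BRINGING OUT THE NEXT ITEM OF A CHAIN

We infer the root chain of a template in $\mathcal T_h$ from left to right. Put

$$W=3k+1,\qquad M=(k+1)(k+W),\qquad K=(k+1)(k+M),$$

and pad the chain with $K$ items. Write it as $AB$, where $A$ is the part already known exactly. The task is to find the first item of $B$. By Lemma 1, the first $t$ trees of $B$ come from its first $(k+1)t$ items, for $t\le k+M$.

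### The Cutting Technique

Let $Y_1,\dots,Y_C$ be the children of the root. We cannot tell where the output of $A$ ends, so we cut at the earliest possible place. Let $\tau$ be the least $t\ge0$ such that $A$ can generate $Y_1\cdots Y_t$.

The *remainder* $\Lambda$ is the part of the true output of $A$ that lies after $\tau$. Let $J$ be its length. Both $\tau$ and $\Lambda$ depend only on the output of $A$. Hence the children after $\tau$ consist of $\Lambda$ followed by an independent output of $B$. Since $A$ is known, we can simulate $\Lambda$.

**Lemma 2 (Short Remainder).** $\Pr(J\le k)\ge N^{-k-1}$.

### The Tilting Technique

To *tilt* a random sequence by $z\in(0,1]$, multiply the probability of each outcome by $z^{\text{length}}$ and renormalize. We write $\mathbb E_z$ for the tilted mean. Tilting acts separately on independent consecutive parts of a sequence.

For example, suppose that a chain begins with $X^{?p}X'$. Whatever follows, its first tree has the tilted law

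$$\frac{pz\,\mu_X+(1-p)\,\mu_{X'}}{1-p+pz}.$$

Given $p$, two values of $z$ determine both $\mu_X$ and $\mu_{X'}$. We need not know how the two bodies differ.

Strong tilts are expensive to estimate, so we use only the $K$ values

$$\Gamma=\Bigl\{1-\frac{l}{2K(nN+K)}:\ l=1,\dots,K\Bigr\}.$$

Since $\mathbb E\,C\le nN+K$, we have $\mathbb E\,z^C\ge1-(1-z)\mathbb E\,C\ge\frac12$ for $z\in\Gamma$.

For item $v$ of a chain, let $d_v(z)=1-p_v+p_vz$ if it is optional, and $d_v(z)=z$ otherwise. Its *signature* is

$$\sigma_v(z)=\frac1{d_v(z)\prod_{i<v}f_i(z)}
=\frac{\prod_{i<v,\ i\text{ a list}}(1-q_iz)/(1-q_i)}{d_1(z)\cdots d_v(z)}.\tag{1}$$

Consider the number of trees that follow a tree produced by $v$. Its generating function is $\prod_{i>v}f_i$, multiplied by $f_v/z$ if $v$ is a list. Dividing by the generating function $\prod_i f_i$ of the whole chain gives $\sigma_v$. Thus, if a chain always produces at least $t$ trees, and the first are $V_1,\dots,V_t$, then

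$$z^{-t}\,\mathbb E_z\prod_{i\le t}\varphi_i(V_i)=\sum_v c_v\sigma_v(z),
\qquad c_v=\mathbb E\Bigl[\prod_{i\le t}\varphi_i(V_i);\ v\text{ produces }V_t\Bigr].\tag{2}$$

The coefficients $c_v$ do not depend on $z$.

**Lemma 3 (Independent Signatures).** *For any $K$ items with probabilities that are multiples of $1/N$, the matrix $(\sigma_v(z))_{z\in\Gamma,\,v\le K}$ is invertible. The entries of its inverse have absolute value at most $(nN)^{\operatorname{poly}(k)}$.*

*Proof.* The numerators in (1) have only roots greater than $1$, and the denominators have only nonpositive roots. So at the root of $d_v$, the function $\sigma_v$ has a pole of higher order than any earlier signature. This proves linear independence.

A nonzero combination has the form $P/(d_1\cdots d_K)$ with $\deg P<K$, so it cannot vanish on all of $\Gamma$. The matrix entries are fractions whose numerators and denominators are at most $(nN)^{\operatorname{poly}(k)}$. Cramer's rule gives the bound. ∎

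### Cutting and Tilting Together

The generating function of the length of $B$ is

$$\beta(z)=\mathbb E\,z^{C-\tau}\big/\,\mathbb E\,z^J .$$

For $t\le k+M$ and a function $\varphi$ from trees to $[0,1]$, define

$$G_t(\varphi,z)=z^{-t}\left(\frac{\mathbb E[\varphi(Y_{\tau+t})z^{C-\tau}]}{\beta(z)}-\mathbb E[\varphi(Y_{\tau+t})z^J;\ J\ge t]\right).$$

Every mean in these two formulas can be estimated from pages or by simulating $A$. The subtracted term removes the outcomes in which $Y_{\tau+t}$ belongs to $\Lambda$. On each event $J=i<t$, apply (2) to tree number $t-i$ of $B$. This gives

$$G_t(\varphi,z)=\sum_{v\le K}w_{t,v}\,\mu_{X_v}(\varphi)\,\sigma_v(z).\tag{3}$$

Here $X_v$ and $\sigma_v$ are the bodies and signatures of $B$, and $w_{t,v}$ is the probability that its item $v$ produces $Y_{\tau+t}$.

Signatures depend only on kinds and probabilities, for which there are at most $(2N)^K$ possibilities. With the right guess, solving (3) gives the statistics of a single body, which can then be inferred recursively. Trying every guess yields a list of candidate bodies.

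It remains to choose among them. A *window* is a chain of $M$ items that satisfies the first two conclusions of Lemma 1, has sorted blocks, and has probabilities that are multiples of $1/N$. The first $M$ items of $B$ form a window. It determines the tilted law of the first $k+W$ trees of $B$.

For distinct bodies put $S(X,X')=\{y:\mu_X(y)>\mu_{X'}(y)\}$. On this set the two laws differ by their total variation distance. The *$S$-bits* of a sequence record which of its trees lie in $S$.

**Lemma 4 (First Item).** *Let $Q\ge nN$. There is $\varepsilon=Q^{-\operatorname{poly}(k)}$ with the following property. Let $U$ and $\tilde U$ be windows with different first items, and suppose that any two distinct bodies occurring in them are at total variation distance at least $1/(2Q)$. Then there are $z\in\Gamma$ and a set $S=S(X,X')$, formed from two of these bodies, such that the tilted laws of the first $W$ $S$-bits of $U$ and $\tilde U$ are at $\ell_1$ distance at least $\varepsilon$.*

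This difference survives when the remainder is put in front.

**Lemma 5 (Random Delay).** *Let $0<\gamma\le1$, and let $\Lambda$ be a random bit string with $\Pr(|\Lambda|\le k)\ge\gamma$. Let $V$ and $\tilde V$ be random bit strings of length at least $k+W$, independent of $\Lambda$. If the laws of their first $W$ bits are at $\ell_1$ distance at least $\gamma$, then the laws of the first $k+W$ bits of $\Lambda V$ and $\Lambda\tilde V$ are at $\ell_1$ distance at least $(\gamma/2)^{\operatorname{poly}(k)}$.*

## THE LEARN ALGORITHM

The algorithm accesses pages through statistical queries (Kearns 1998). A query is a function $\varphi$ from trees to $[0,1]$, and the answer approximates its mean within a given tolerance. Queries may concern the unknown template or a template that the algorithm has written down.

**Algorithm $\mathrm{LEARN}_h$.**

1. Find the root label $a$ by querying each label. If $h=0$, return $a[\,]$. Otherwise let $A$ be empty.
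2. *Candidates.* For each guess of the kinds and probabilities of the first $K$ items of $B$, each $t\le k+M$, and each $v\le M$, run $\mathrm{LEARN}_{h-1}$ within its step bound. To answer its query $\varphi$ about the unknown template, estimate $G_t(\varphi,z)$, solve
$$\sum_{i\le K}u_i(\varphi)\,\sigma_i(z)=G_t(\varphi,z)\qquad(z\in\Gamma)$$
with the guessed signatures, and return $u_v(\varphi)/u_v(1)$. Let $\mathcal X$ consist of $\dashv$ and all the outputs that belong to $\mathcal T_{h-1}$.
3. *Selection.* For every $z\in\Gamma$ and every set $S$ formed from two members of $\mathcal X$, estimate the law of the first $k+W$ $S$-bits of the tilted sequence $Y_{\tau+1}\cdots Y_C$. For each window $U$ with bodies in $\mathcal X$, estimate the same laws for $\Lambda$ followed by $U$. Choose the window whose largest $\ell_1$ discrepancy is least.
4. If its first body is $\dashv$, return $a[A]$. Otherwise append its first item to $A$ and go to step 2.

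A call is abandoned if it divides by zero or if $a[A]$ exceeds size $n$.

**Proposition 1 (Correctness).** *There are bounds $Q_0=(nN)^{O(1)}$ and $Q_h=Q_{h-1}^{\operatorname{poly}(k)}$ such that, for every $X\in\mathcal T_h$ and all answers of tolerance $1/Q_h$, algorithm $\mathrm{LEARN}_h$ returns $X$ within $Q_h$ steps.*

**Theorem 1 (Exact Inference).** *There is an algorithm with the following guarantee. It is given $\Sigma$, integers $n\ge|\Sigma|$, $N\ge2$, and $k,h\ge1$, a number $0<\delta<1$, and independent random pages of a template $X$. Suppose that $X$ has size at most $n$, height at most $h$, index at most $k$, and probabilities that are multiples of $1/N$. Then, with probability at least $1-\delta$, the algorithm returns the normal form of $X$. Its running time and number of pages are at most*

$$(nN)^{(2k)^{O(h)}}\log(2/\delta).$$

At fixed height, the bound is polynomial for constant index and quasipolynomial for polylogarithmic index. Once the template is known, dynamic programming finds the most probable reading of any page. The inferred wrapper is thus as good as one written from the normalized template itself.

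The argument behind Lemma 4 also gives a statement with no bounds on the parameters.

**Theorem 2 (Uniqueness).** *Two templates with arbitrary probabilities in $(0,1)$ have the same law if and only if they have the same normal form.*

## LOWER BOUNDS

The dependence on the index and on the height cannot be removed, even if one asks only for the language and allows unlimited computation.

**Theorem 3 (Necessary Growth).** *Consider learners that identify the set of pages of a template with probability at least $2/3$, when its probabilities are multiples of $1/N$.*

*(a) For height $1$, index at most $k=2^r$, and size $k+1$, they need at least $\frac13(N/k)^{r+1}$ pages.*

*(b) For height $h$, index $1$, and size $h+1$, they need at least $\frac13N^h$ pages.*

*Proof.* Telling apart two laws at total variation distance $d$ with probability $2/3$ takes at least $1/(3d)$ samples.

For (a) we use the Thue–Morse construction, known in sequence reconstruction from Manvel et al. (1991). Put $u_0=a$, $v_0=b$, $u_{i+1}=u_iv_i$, and $v_{i+1}=v_iu_i$. Every word of length at most $r$ occurs equally often as a subsequence of $u_r$ and of $v_r$. Indeed, occurrences inside one half contribute symmetrically, and occurrences meeting both halves split into shorter words, to which induction applies.

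Turn each of the two words into a chain of $k$ optional leaves with probability $1/N$. The languages differ in their longest pages. The laws agree on pages with at most $r$ children, and the other pages have total probability at most $(k/N)^{r+1}$.

For (b), nest $h$ optionals of probability $1/N$, and vary the label of the innermost leaf. ∎

A chain of optional leaves with probability $1/2$ is exactly a deletion channel. Inference with unbounded index therefore contains trace reconstruction, already for $N=2$ and $h=1$. A recent preprint (OpenAI 2026) states that reconstructing an arbitrary binary word of length $n$ requires $n^{\Omega(\log\log n)}$ traces at every fixed deletion probability. That result rules out a polynomial bound for unrestricted index even when $N$ is fixed. None of our theorems relies on it.

## RELATED WORK

Grumbach and Mecca (1999) posed the problem of recovering a nested schema from its mark-up encodings, and gave probabilistic guarantees for their classes of encodings. The closest work to ours is that of Crescenzi and Mecca (2004) and Crescenzi and Merialdo (2008), from which we take the union-free view of templates and the problem of ambiguous tags.

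Other work on wrappers approaches ambiguity differently. Arasu and Garcia-Molina (2003) distinguish the roles of tokens by occurrence counts and context. Yang, Ramakrishnan, and Kifer (2003) show that inferring an unambiguous schema with nullable attributes from a given sample is NP-complete. Cetorelli et al. (2021) use landmark grammars, chosen through an optimization problem, and validate their system experimentally. We know of no earlier polynomial guarantee for recovering nested templates whose pages have several readings.

Bex et al. (2010) identify deterministic expressions with boundedly many occurrences of each symbol in the limit. For stochastic languages, Carrasco, Oncina, and Calera-Rubio (2001) infer deterministic tree automata, and Clark and Thollard (2004) learn deterministic string automata in polynomial time under a distinguishability condition. Denis, Esposito, and Habrard (2006) handle nondeterministic rational string models in the limit. Fisman, Nitay, and Ziv-Ukelson (2023) learn structurally unambiguous grammars from queries. Learning general probabilistic automata is as hard as learning noisy parities (Kearns et al. 1994).

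Several of our ingredients have precedents. Separating a mixture through a conditionally independent observation underlies spectral methods (Mossel and Roch 2006; Anandkumar, Hsu, and Kakade 2012). Those methods assume a rank condition, whereas Lemma 3 derives one from the shape of a chain. Extrapolation and analysis of generating functions are familiar from population recovery (Moitra and Saks 2013) and trace reconstruction (De, O'Donnell, and Servedio 2017; Nazarov and Peres 2017). The sets $S(X,X')$ are the Scheffé sets of Devroye and Lugosi (2001). The proof of Lemma 5 is a dominant-term argument of the kind used with Newton polygons.

Finally, Burudgunte, Valiant, and Wang (2026) reconstruct arbitrary words from quasipolynomially many traces. In our terms they allow unbounded index, for one chain of optional leaves with a common probability.

## CONCLUSIONS AND FUTURE WORK

For the templates of Definition 1, the ambiguity of individual pages does not hide the schema. Their distribution determines it, and for bounded height and index, with probabilities on a grid, it can be found in polynomial time.

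Three extensions remain open. The first is to allow optional and repeated parts made of several siblings, for which the poles in Lemma 3 can cancel. The second is to remove the grid from Theorem 1, where exact recovery of each item keeps errors from accumulating. The third is to decide whether unambiguous templates of bounded height can be inferred efficiently with no bound on the index.

## APPENDIX A. PROOFS: LEMMAS, CORRECTNESS, AND UNIQUENESS

### Proof of Lemma 1

For a chain with at most $k$ non-plain items all the claims are immediate. Suppose instead that the spread is at most $k$. A sequence of consecutive optionals and the item after it can all be active together, so there are at most $k$ consecutive optionals.

Number the items of a block $1,\dots,b$, and let $a$ of them be non-optional. Consider an output of the preceding items, followed by $a$ pages of the block's body.

One run skips the optionals and uses each list once, so item $b+1$ is active. Another uses items $1,\dots,a$ once each, so item $a+1$ is active. Hence $b-a\le k$.

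Suppose that the first list is item $l$. If $l\le a$, a third run stays in that list, so $b+1-l\le k$. If $l>a$, the same inequality follows from $b-a\le k$. Thus all lists are among the last $k$ items of the block.

Normalizing bodies does not change which items are active, so it remains to consider sorting. Before and after sorting, a block has at most $k$ optionals, and its lists are among its last $2k$ items. In either order, its $c$th tree is therefore produced at a position in

$$[\min(c,\,b+1-2k),\ \min(c+k,\,b)],$$

an interval of length at most $2k$. Sorting does not change whether the next tree after a sequence $x$ can be the $c$th tree of a given block. So every item active after $x$ in the sorted chain is within $2k$ positions of one active in the original chain. The new spread is at most $k+4k$. ∎

### Proof of Lemma 2

Suppose that the chain has at most $k$ non-plain items. With probability at least $N^{-k}$, the output of $A$ has the least possible length, and then $J=0$.

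Otherwise the spread is at most $k$. Let $A$ have $j$ items, and let item $i\le j$ produce $Y_\tau$, with $i=0$ if $\tau=0$. Items $i+1$ and $j+1$ are both active after $Y_1\cdots Y_\tau$, so $j-i\le k$.

Condition on the run up to the stopping time $\tau$. With probability at least $N^{-k-1}$, item $i$ produces nothing more and items $i+1,\dots,j$ produce one tree each. Then $J\le k$. ∎

### Proof of Lemma 4

Assume that all the bit laws in the statement are within $\varepsilon$. We show that the first items agree.

Write $x\approx y$ if $|x-y|\le\varepsilon Q^{\operatorname{poly}(k)}$, and call $x$ *large* if $|x|\ge Q^{-\operatorname{poly}(k)}$. The finitely many polynomials implicit below do not depend on $\varepsilon$. We may therefore choose $\varepsilon=Q^{-\operatorname{poly}(k)}$ so that no large quantity is $\approx0$. Tildes refer to $\tilde U$.

**Extrapolation.** Let $t\le W$, and let $\varphi_1,\dots,\varphi_t$ be affine functions of one indicator $1_S$, bounded by $3Q$. Let $R$ and $\tilde R$ be the rational functions (2) for the two windows. By assumption, $R\approx\tilde R$ on $\Gamma$.

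We have $R-\tilde R=P/D$, where $D$ is the product of the $2M$ factors $d_v$ of both windows and $\deg P<2M\le K$. The points of $\Gamma$ have large spacing, and $0<D\le1$ on them. By Lagrange interpolation, all coefficients of $P$ are $\approx0$.

The coefficients of $D$ lie in $[0,1]$, and its highest and lowest nonzero coefficients are at least $N^{-2M}$. Dividing series, we obtain:

> (E) For $1\le s\le M$, the coefficients of $z^{-s}$ in $R$ and $\tilde R$ are $\approx$ equal, both in the expansion at $\infty$ and in the expansion at $0$.

Also, (1) shows that $\sigma_v(z)\sim\kappa_vz^{-1-e_v}$ as $z\to\infty$. Here $e_v$ is the number of non-list items before $v$, and $N^{-v}\le|\kappa_v|\le N^v$.

**Step 1: the first bodies agree.** Let $X$ be the first body of $U$. Take $t=1$ and $\varphi_1=1_S$. Any item $v>1$ that can produce the first tree is preceded by an optional, so $e_v\ge1$. The first item contributes $\mu_X(S)/z$ or $p\,\mu_X(S)/(1-p+pz)$. In either case, the coefficient of $z^{-1}$ at $\infty$ is $\mu_X(S)$.

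If $X\ne\tilde X$, the choice $S=S(X,\tilde X)$ contradicts (E). So $X=\tilde X$.

If both first items are plain, we are done. Otherwise assume that the first item of $U$ is not plain. Its first block is sorted, so it has no plain item, and hence at most $k$ non-optional items.

**Step 2: a formula for the first block.** Consider a window whose first block has body $X$ and at most $k$ non-optional items, and thus at most $2k$ items. Let

- $a$ be the number of non-optional items in the block;
- $e$ be the number of non-list items in it;
- $g_t$ be the probability that it produces exactly $t$ trees;
- $v$ be the next item, with body $X'\ne X$.

Take functions with $\mu_X(\varphi)=1$ and $\mu_X(\psi)=0$. For $t<W$, let $R_t$ be the function (2) with $\varphi$ on the first $t$ trees and $\psi$ on the next. We claim that $R_t=O(z^{-1-e})$ at $\infty$, and that

$$[z^{-1-e}]\,R_t=\kappa\,g_t\,\mu_{X'}(\psi)\tag{4}$$

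whenever

$$v\text{ is not a list},\quad\text{or}\quad\mu_{X'}(\varphi)=0,\quad\text{or}\quad t\le a.\tag{5}$$

Here $\kappa=\kappa_v\Pr(v\text{ produces a tree})$ is large and independent of $t$.

Given their producers, the trees are independent. Runs in which tree $t+1$ comes from the block contribute zero, because $\mu_X(\psi)=0$. This gives the order bound. Runs in which it is the first tree of $v$ contribute the right side of (4).

Consider the remaining runs. If $v$ is not a list, tree $t+1$ has a producer $u$ with $e_u>e$, which does not affect this coefficient. If $v$ is a list, one of the first $t$ trees comes from $v$. That requires $t>a$ and brings a factor $\mu_{X'}(\varphi)$. The claim follows.

**Step 3: $a=\tilde a$ and $e=\tilde e$.** For $U$, put $S=S(X,X')$ and

$$\psi=\frac{1_S-\mu_X(S)}{\mu_{X'}(S)-\mu_X(S)},\qquad\varphi=1-\psi.\tag{6}$$

These functions are bounded by $3Q$ and meet the requirements of Step 2. Moreover, $\mu_{X'}(\psi)=1$ and $\mu_{X'}(\varphi)=0$. Since $g_a\ge N^{-2k}$, the coefficient (4) is large for $t=a$.

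If the first block of $\tilde U$ had more than $a$ non-optional items, it would always produce tree $a+1$. Then $\tilde R_a=0$, contrary to (E). So $\tilde a\le a\le k$, and Step 2 applies to $\tilde U$ too. If $\tilde e>e$, the coefficient of $z^{-1-e}$ in $\tilde R_a$ would again be zero. So $\tilde e\le e$.

Exchanging the windows gives the reverse inequalities. From here on their roles are symmetric.

**Step 4: the first blocks agree.** Suppose first that $v$ and $\tilde v$ are both lists. As $z\to0$, the tilted window omits all optionals and uses each list once, so the law of tree $a+1$ tends to $\mu_{X'}$. Apply (2) with $1$ on the first $a$ trees and $1_S$ on the next. The coefficient of $z^{-a-1}$ at $0$ is $\mu_{X'}(S)$. As in Step 1, (E) forces $X'=\tilde X'$.

If they are not both lists, name the windows so that $\tilde v$ is not a list.

In either case, the functions (6) satisfy (5) in both windows for every $t<W$. By (4) and (E),

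$$\kappa\,g_t\approx\tilde\kappa\,\mu_{\tilde X'}(\psi)\,\tilde g_t\qquad(t<W).$$

Multiply this by $\tilde g_a$, and subtract $\tilde g_t$ times the same relation for $t=a$. Since $\kappa$ is large, $g_t\tilde g_a\approx g_a\tilde g_t$. Both sides are integer multiples of $N^{-2(k+W)}$, so they are equal.

Now

$$\frac{\sum_t g_ty^t}{g_ay^a}=\frac{\prod_{\text{optionals}}\bigl(1+\frac{p}{1-p}y\bigr)}{\prod_{\text{lists}}(1-qy)},$$

where the products run over the block. The two fractions for $U$ and $\tilde U$ agree modulo $y^{W-a}$, and $W-a\ge2k+1$. Their numerators and denominators have degree at most $k$, so the fractions are equal.

Their zeros are negative and their poles are positive. They therefore determine the multisets of optional and list probabilities. Since $a=\tilde a$, the numbers of plain items agree too. The sorted blocks coincide, and so do their first items. ∎

### Proof of Lemma 5

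Put $m_i=\Pr(|\Lambda|=i)$ and $\rho_0=\gamma/(2k+2)$. For $0<\rho\le\rho_0$,

$$\max_{i\le k}m_i\rho^i\ge\frac{\gamma\rho^k}{k+1}>\rho^{k+1}.$$

So every index maximizing $m_i\rho^i$ is at most $k$.

Two of the $k+2$ values $\rho_s=\rho_0\,25^{-s}$, $0\le s\le k+1$, therefore share a maximizer $j$. It is a maximizer at all intermediate values too. Let $r$ be one fifth of the larger value. Then $j$ is a maximizer at both $5r$ and $r/5$, so $m_ir^i\le5^{-|i-j|}m_jr^j$ for all $i$. Consequently,

$$\sum_{i\ne j}m_ir^{i-j}\le\frac{m_j}2,\qquad m_j\ge\frac{\gamma r^k}{k+1}.$$

Let $\Delta_t$ be the difference between the laws of the first $t$ bits of $V$ and $\tilde V$. Choose $t\in\{0,\dots,k+W\}$ to maximize $r^t\|\Delta_t\|_1$. Since $2r^{W+1}<\gamma r^W$, we have $t\le W$. Also $\|\Delta_t\|_1\ge\gamma r^W$.

Let $\Lambda_i$ be the law of $\Lambda$ restricted to length $i$, a measure of mass $m_i$. The laws of the first $j+t$ bits of $\Lambda V$ and $\Lambda\tilde V$ differ by

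$$\sum_{i\le j+t}\Lambda_i\otimes\Delta_{j+t-i}.$$

By the choice of $t$, we have $\|\Delta_{j+t-i}\|_1\le r^{i-j}\|\Delta_t\|_1$. The norm of the sum is thus at least

$$\Bigl(m_j-\sum_{i\ne j}m_ir^{i-j}\Bigr)\|\Delta_t\|_1\ \ge\ \frac{\gamma^2r^{k+W}}{2(k+1)}.$$

Since $j+t\le k+W$ and $r\ge\rho_0\,25^{-k-1}$, the lemma follows. ∎

### Proof of Proposition 1

We use induction on $h$, the case $h=0$ being immediate. Put $Q=Q_{h-1}\ge nN$.

Distinct members of $\mathcal T_{h-1}$ are at total variation distance greater than $1/(2Q)$. Otherwise, answers of tolerance $1/(2Q)$ for one would be valid for both, and the deterministic algorithm $\mathrm{LEARN}_{h-1}$ would have to return both. The leaf $\dashv$ is at distance $1$ from all of them.

Assume that $A$ is a correct prefix of the root chain. We show that the next item chosen is correct.

**The candidates include the true bodies.** By Lemma 2, some $i\le k$ has $\Pr(J=i)\ge N^{-k-1}/(k+1)$. Fix $v\le M$ with $X_v\ne{\dashv}$, and put $t=i+v$. With probability at least $N^{-v}$, the first $v$ items of $B$ produce one tree each. Hence

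$$w_{t,v}\ge N^{-k-1-M}/(k+1).$$

For the correct guess and exact means, (3) and Lemma 3 give $u_v(\varphi)=w_{t,v}\,\mu_{X_v}(\varphi)$ and $u_v(1)=w_{t,v}$.

The denominators used to compute $G_t$ are at least $1/2$. Solving the system and dividing by $u_v(1)$ magnify errors by at most $(nN)^{\operatorname{poly}(k)}$. So a tolerance of $Q^{-\operatorname{poly}(k)}$ provides $\mu_{X_v}(\varphi)$ within $1/Q$. Since $X_v\in\mathcal T_{h-1}$, this call returns $X_v$. The true window is therefore among those examined in step 3.

**The selected first item is correct.** Let a competing window have a different first item. By the separation above, Lemma 4 applies and supplies $z$ and $S$.

Under the tilt, the remainder has length at most $k$ with probability at least $z^kN^{-k-1}\ge\frac12N^{-k-1}$. By Lemma 5, the bit laws predicted by the two windows are at distance at least $\varepsilon'=Q^{-\operatorname{poly}(k)}$. The prediction of the true window equals the observed law.

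Each law has $2^{k+W}$ entries. It can be computed within $\varepsilon'/8$ from queries of tolerance $Q^{-\operatorname{poly}(k)}$ to the unknown template, to $a[A]$, and to the members of $\mathcal X$. The true window then has estimated discrepancy at most $\varepsilon'/4$, and the competitor at least $3\varepsilon'/4$. So the competitor is not chosen.

**Cost.** Each item is recovered exactly, so the same tolerance suffices in every round. There are at most $n$ rounds. Each makes at most $(2N)^K(k+M)M$ recursive calls of at most $Q$ steps, and examines at most $(2N|\mathcal X|)^M$ windows. With answers rounded to the required precision, the total is $Q^{\operatorname{poly}(k)}$. ∎

### Proof of Theorem 1

By Lemma 1, the normal form of $X$ belongs to $\mathcal T_h$ once $k$ is replaced by $5k$. The recurrence in Proposition 1 gives $Q_h=(nN)^{(2k)^{O(h)}}$.

Answer each query by an average over $O(Q_h^2\log Q_h)$ fresh pages. These come from the source, or from simulation if the template is explicit. By Hoeffding's inequality, all answers are valid with probability at least $0.9$.

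A query is evaluated by descending at most $h$ levels, computing cuts, powers of $z$, and memberships in sets $S(X,X')$. Cuts and page probabilities are computable by dynamic programming. The time is therefore a fixed polynomial in $Q_h$ and the size of the page.

Each page has expected size at most $nN^h$. By Markov's inequality, with probability at least $0.9$ the total size is at most $10nN^h$ times the budget of pages. Abort if this is exceeded.

One execution thus succeeds with probability at least $0.8$. Take the majority output of $O(\log(2/\delta))$ executions. ∎

### Proof of Theorem 2

Normalization preserves the law. Conversely, let two normal templates have the same law. Their root labels agree. By induction on the larger height, distinct bodies in their root chains have distinct laws.

Choose $k\ge1$ at least as large as the lengths of both chains, and pad them. Suppose that they are $AB$ and $A\tilde B$, where $B$ and $\tilde B$ have different first items.

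We first show that $B$ and $\tilde B$ have the same law. Otherwise, take a shortest sequence $y$ on which their laws differ, and a shortest output $x$ of $A$. The probabilities of $xy$ under the two chains differ by

$$\Pr\nolimits_A(x)\,\bigl(\Pr\nolimits_B(y)-\Pr\nolimits_{\tilde B}(y)\bigr)\ne0,$$

because every other division of $xy$ shortens either $x$ or $y$. This is a contradiction.

All tilted laws of $B$ and $\tilde B$ therefore agree. Apply Steps 1–4 of the proof of Lemma 4 to their first $M$ items, reading "$\approx$" as equality and "large" as nonzero. Statement (E) holds because $R=\tilde R$ identically. The equality $g_t\tilde g_a=g_a\tilde g_t$ is now obtained directly, so the grid of probabilities is not needed. The first items of $B$ and $\tilde B$ agree, a contradiction. ∎
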